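\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\rC}{\mathrm{C}}

\title{\bf First-Order Optimal Randomization Inference for the Onset of a Treatment Effect in Matched Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-specific randomization tests for paired censored outcomes can be inverted to give a date by which a treatment must have begun to act. We ask how early this date can be.
For $I$ independent and identically distributed pairs with random censoring, analyzed with allowance for hidden bias of size $\Gamma$, we find an explicit function $K$ such that no valid test of no effect up to time $\tau$ has $-\log p$ larger than $IK(\tau)$ to first order, even if the distribution of the data is known.
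We then construct one procedure that is valid in finite samples, simultaneously over time, under any censoring unaffected by treatment. It attains the limit whenever $IK(\tau)\to\infty$, however slowly, provided that densities are bounded and the earliest informative pairs satisfy a concentration condition. It therefore chooses both the time and the score from the data without the usual $\log I$ cost of a search.
We verify the condition for all positive piecewise analytic outcome densities, at $\Gamma=1$ and at all but finitely many $\Gamma>1$. For these densities we obtain the optimal rate for the onset bound and, as the level tends to zero, the optimal constant.
The procedure traces the effect backward from later follow-up. We show that neither the use of later follow-up nor some regularity condition can be dispensed with.
\end{abstract}

\section{Introduction}

\subsection{Motivating Example}

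\citet{lee2024} studied social engagement and survival in 1,474 matched pairs from the Korean Longitudinal Study of Aging. For $\tau=2,4,\dots,14$ years, they tested the hypothesis $H_0(\tau)$ that treatment changes no one's survival before time $\tau$, with Kaplan--Meier pseudo-observations as scores. Before adjustment for multiplicity, their rejection of $H_0(4)$ withstands a hidden bias of $\Gamma=1.6$, whereas their rejection of $H_0(14)$ does not withstand $\Gamma=1.1$.

These hypotheses are nested: if $H_0(4)$ is false, so is $H_0(14)$. This has two consequences. First, the score used at year 14 leaves out evidence that is present in the data. Second, the conclusion of all the tests together is a single date, an upper confidence bound for the \textit{onset} of the effect. The earlier that date, the stronger the finding.

Lee and Lee close by asking for more effective time-specific scores and for a data-driven choice of time points. The two requests appear to conflict. Shortly after the onset, few pairs carry information, and a score spread over all pairs dilutes them. But we do not know which pairs they are, and searching for a small set at an unknown location ordinarily requires evidence of order $\log I$ \citep{dumbgen2001,arias2005}.

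\subsection{Our Contribution}

Randomization inference for censored outcomes has mainly concerned the absence of any effect or the size of an effect under a model \citep{li2023,mcgowan2026}. Confidence limits for onset, based on a fixed sequence of pointwise tests, go back to \citet{berger1999}. In sensitivity analysis, tests are compared at a fixed alternative through design sensitivity or Bahadur efficiency \citep{rosenbaum2004,rosenbaum2015}, and adaptive tests perform well by such criteria \citep{heller2009,howard2021}. These criteria describe evidence that grows in proportion to $I$. An onset bound is instead decided at times where the evidence is only just sufficient. Change-point methods can locate an abrupt change between homogeneous segments without logarithmic loss \citep{verzelen2023}, and distribution-free confidence sets exist for such changes \citep{hore2026}. Our hypotheses leave everything after the onset unrestricted, and the change need not be abrupt. With hidden bias, the informative deaths may even have occurred long before the time being tested.

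In this article, we first identify the best time-specific score and the evidence $IK(\tau)$ that it provides, which bounds the evidence of every valid test under random censoring (Theorem~\ref{thm:limit}). We then give a procedure that is valid in finite samples (Theorem~\ref{thm:valid}). Our main result, Theorem~\ref{thm:main}, is that for every distribution with a \textit{concentrated onset} and every $\eta>0$, its $p$-values satisfy
\[
\Pr\{-\log p(\tau)\le(1-\eta)IK(\tau)\}\le \frac{C}{IK(\tau)},
\]
where $C$ depends on neither $I$ nor $\tau$. Theorem~\ref{thm:analytic} shows that positive piecewise analytic densities have concentrated onsets, apart from finitely many values of $\Gamma>1$, and gives the optimal onset bound for them. In a delayed proportional hazards example, our bound overshoots the onset by $O_P(1/I)$. The pseudo-observation test needs a delay of order $I^{-1/2}$ when $\Gamma=1$, and a delay that does not shrink when $\Gamma>1$. Theorem~\ref{thm:necessary} gives two impossibility results.

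Several ingredients are known. Clipped likelihood ratios appear in \citet{huber1965}, the duality between expected log evidence and Kullback--Leibler projection in \citet{grunwald2024}, and planning samples in \citet{heller2009} and \citet{wasserman2020}. Our criterion is close to the intermediate efficiency of \citet{kallenberg1983}, and our search resembles the coarse-to-fine tracking of \citet{witkin1983}. The new step is that nesting makes such tracking reliable. Nearly optimal scores at two times with similar information must overlap, so each confines the search for the next to a bounded number of locations.

\section{Notation and Review}

\subsection{Paired Censored Data and Sensitivity Analysis}

There are $I$ pairs of units $ij$, $j=1,2$, matched on $q\ge0$ covariates $\bm x_i$. We set $V_i=1$ if unit $i1$ is treated and $V_i=-1$ if unit $i2$ is treated. Unit $ij$ has positive potential survival times $s_{1ij}$ and $s_{0ij}$, and a positive censoring time $C_{ij}$ that treatment does not affect. With $S_{ij}$ the realized survival time, the unit \textit{exits} at $Y_{ij}=\min(S_{ij},C_{ij})$, by death if $S_{ij}\le C_{ij}$ and by censoring otherwise. We use follow-up through a fixed horizon $\bar\tau$.

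Let $\mathcal F$ collect the potential survival times, the censoring times and all measured and unmeasured covariates. In the model of \citet{rosenbaum1987}, the $V_i$ are independent given $\mathcal F$, with
\begin{equation}\label{eq:model}
\frac1{1+\Gamma}\le\Pr(V_i=1\mid\mathcal F)\le\frac{\Gamma}{1+\Gamma}.
\end{equation}
The value $\Gamma\ge1$ is fixed throughout. The time-specific hypotheses and the onset are
\[
H_0(\tau):\ \min(s_{0ij},\tau)=\min(s_{1ij},\tau)\text{ for all }ij,
\qquad \tau_0=\sup\{\tau:H_0(\tau)\text{ holds}\}.
\]
Thus $H_0(\tau)$ holds exactly when $\tau\le\tau_0$. A $p$-value for $H_0(\tau)$ is \textit{valid} if $\Pr(p\le\alpha\mid\mathcal F)\le\alpha$ for all $\alpha$ whenever \eqref{eq:model} and $H_0(\tau)$ hold. An onset bound $U$ is \textit{valid at level} $\alpha$ if $\Pr(U<\tau_0\mid\mathcal F)\le\alpha$ whenever \eqref{eq:model} holds. Both may use all follow-up through $\bar\tau$.

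\subsection{Pair Histories and the Evaluation of Power}

The \textit{history} $O_i(\tau)$ of a pair has two parts. Its \textit{status} records which of the treated and control units have exited by time $\tau$, in what order, and by what cause. Its \textit{coordinates} are $\bm x_i$ and the exit times so far, in increasing order. There are finitely many statuses, and a history determines all earlier histories. Write $O_i=O_i(\bar\tau)$, and let $\sigma$ be the map that exchanges the labels ``treated'' and ``control''.

To evaluate power, we suppose that the $O_i$ are independent with a common law $P$, and that the two units in each pair are numbered at random. Subscripts $\rT$ and $\rC$ denote the treated and control units. We say that censoring is \textit{random} if, given $\bm x$, the two censoring times have a common distribution and are independent of each other and of the survival times. None of these assumptions is needed for validity.

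Let $P^\sigma$ be the law of $\sigma O$, let $\mu=P+P^\sigma$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Let $\pi_\tau$ be the density of $P$ with respect to $\mu$ when both are restricted to histories at time $\tau$. It is the probability of the observed treatment labels given the unlabeled history, and $\pi_\tau\circ\sigma=1-\pi_\tau$.

\section{Method}

\subsection{The Best Score at a Specific Time $\tau$}

A \textit{score at time} $\tau$ is a function $f$ of $O(\tau)$ with values in $[0,1]$. Define
\begin{equation}\label{eq:e}
e_f(O)=\{1+f(O)/\Gamma\}\{1-f(\sigma O)\},\qquad G(f)=E_P\log e_f(O).
\end{equation}
If the onset is later than $\tau$, then $E\{e_f(O_i)\mid\mathcal F\}\le1$, so a large product of the $e_f(O_i)$ is evidence of an effect. The expected log evidence per pair, $G(f)$, is maximized by
\begin{equation}\label{eq:best}
f_\tau=\{\pi_\tau-\Gamma(1-\pi_\tau)\}_+,\qquad
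K(\tau)=G(f_\tau)=E_P\log(\pi_\tau/\bar\pi_\tau),
\end{equation}
where $\bar\pi_\tau$ is $\pi_\tau$ clipped to the interval in \eqref{eq:model}. The best score thus ignores every pair whose labels could be explained by bias. The function $K$ is nondecreasing, and $K(0)=0$. We suppose that
\[
\tau_\Gamma=\inf\{\tau:K(\tau)>0\}<\bar\tau .
\]

\begin{theorem}\label{thm:limit}
Suppose the pairs are independent with law $P$ and censoring is random. Let $p$ be any valid $p$-value for $H_0(\tau)$, possibly designed with knowledge of $P$. Then $\Pr(p\le\alpha)\le\alpha+\{IK(\tau)/2\}^{1/2}$. If $K(\tau)>0$, then for $0<\eta\le1$,
\[
\Pr\{-\log p\ge(1+\eta)IK(\tau)\}\le\frac{14}{\eta^2IK(\tau)}.
\]
\end{theorem}

A valid onset bound $U$ gives a valid $p$-value, equal to $\alpha$ if $U<\tau$ and to $1$ otherwise. Hence $\Pr(U<\tau_\Gamma)\le\alpha$ at every sample size, and $\tau_\Gamma$ plays for onset the role that design sensitivity plays for bias. For small $\alpha$, the best we can hope for is that $IK(U)$ is close to $\log(1/\alpha)$.

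\subsection{Tracing the Effect Backward in Time}\label{sec:procedure}

We approximate $f_\tau$ by histograms whose location and scale are allowed to move. A \textit{region} is a status with at least one exit, together with a box with rational corners in its coordinate space. An $m$-\textit{grid} is a product, over coordinates, of runs of $m$ consecutive dyadic intervals of equal length; the length may differ between coordinates. Two $m$-grids are $L$-\textit{adjacent} if they intersect and their interval lengths differ by a factor of at most $L$ in each coordinate. The number of grids $L$-adjacent to a given one is bounded in terms of $m$, $L$ and $q$.

Given a finite family $\mathcal R$ of disjoint regions, an $m$-\textit{histogram} $\varphi$ consists of one $m$-grid for each region and a height $\varphi_c\in[0,1-1/m]$ for each cell $c$. Cells not contained in their region have height zero, and $\varphi$ vanishes off the grids. Write $|\varphi|^2=\sum_c\varphi_c^2\vol(c)$. A \textit{candidate} $(t,\varphi)$ stands for the score $\varphi(O(t))$ at time $t\le\bar\tau$.

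A \textit{tuning value} consists of $\mathcal R$, positive integers $m$ and $L$, rational numbers $\epsilon\in(0,1/10)$ and $\kappa_0>0$, and an initial $m$-grid for each region. It produces candidates as follows.

\begin{enumerate}
\item Take the first $n=\lceil\epsilon I\rceil$ pairs as a planning sample, and let $\hat G$ be $G$ computed from their empirical distribution. Put $\kappa_j=(1-\epsilon)^j\kappa_0$, and let $J$ be the number of $j\ge1$ with $I\kappa_j\ge1$.
\item At step $j=1,\dots,J$, call $(t,\varphi)$ \textit{eligible} if $|\varphi|^2\le2m\kappa_j$ and, in every region, its grid is $L$-adjacent to the grid selected at step $j-1$. The initial grids serve as step $0$.
\item Among eligible candidates with $\hat G\ge\kappa_j$, select one with the earliest time, breaking ties by a fixed rule. If there is none, stop.
\item For each selected score $f$, compute its evidence $\mathcal E=\prod_{i>n}e_f(O_i)$.
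\end{enumerate}

The earliest time exists because $\hat G$ is a right-continuous step function of $t$ that changes only at exits in the planning sample. As the required information $\kappa_j$ falls, the search can move to earlier times.

We also include \textit{fixed candidates} $(t,\varphi)$, in which $t$ is rational and $\varphi$ is a step function on finitely many regions with rational heights in $[0,1)$. Their evidence is the product over all $I$ pairs. There are countably many tuning values and fixed candidates. Give them any fixed positive weights that sum to one. The candidate selected at step $j$ receives the weight of its tuning value divided by $(J-j+1)(J-j+2)$. With $w$ denoting the resulting weights, define
\begin{equation}\label{eq:p}
p(\tau)=\min\Big\{1,\Big(\sum_{(t,\varphi):\,t<\tau}w\,\mathcal E\Big)^{-1}\Big\},
\qquad U_\alpha=\inf\{\tau\le\bar\tau:p(\tau)\le\alpha\},
\end{equation}
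where the sum is over selected and fixed candidates, and $\inf\emptyset=\infty$. The procedure depends on $\Gamma$ but not on $P$. All results below remain true if only the first $N_I$ tuning values and fixed candidates are used, for any $N_I\to\infty$.

\begin{theorem}\label{thm:valid}
For every $I$, $p(\tau)$ is a valid $p$-value for $H_0(\tau)$, and $U_\alpha$ is a valid onset bound at level $\alpha\in(0,1)$. The probability that $p(\tau)\le\alpha$ for some true $H_0(\tau)$ is at most $\alpha$. If the pairs are independent with any law $P$, then $p(\tau)\to0$ in probability for each fixed $\tau\in(\tau_\Gamma,\bar\tau]$.
\end{theorem}

\subsection{Attaining the Limit}

The following condition says that someone who knew $P$ could capture nearly all of the early information with a bounded number of bins, placed in one block per region. The location, width and height of a block may vary arbitrarily with $\tau$.

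\begin{definition}\label{def:conc}
The law $P$ has a \emph{concentrated onset} at $\Gamma$ if there are constants $M,a_0>0$ and a finite family $\mathcal R$ of disjoint regions with the following properties.
\begin{enumerate}
\item[(i)] The vectors $(\bm x,Y_\rT)$, $(\bm x,Y_\rC)$ and $(\bm x,Y_\rT,Y_\rC)$ have Lebesgue densities bounded by $M$ where their time coordinates are at most $\bar\tau$.
\item[(ii)] For each $r\in\mathcal R$ and all $\tau>\tau_\Gamma$ near $\tau_\Gamma$, $\|f_\tau1\{O(\tau)\in r\}\|^2\ge a_0K(\tau)$.
\item[(iii)] For each $\epsilon>0$ there is an $m$ such that, for all $\tau>\tau_\Gamma$ sufficiently near $\tau_\Gamma$, some $m$-histogram $\varphi$ on $\mathcal R$ has $G\{\varphi(O(\tau))\}\ge(1-\epsilon)K(\tau)$ and $|\varphi|^2\le mK(\tau)$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Suppose the pairs are independent with a law $P$ that has a concentrated onset at $\Gamma$. For each $\eta\in(0,1)$ there is a constant $C$, depending only on $P$, $\Gamma$, $\eta$ and the fixed choices in the procedure, such that for all $I$ and all $\tau\in(\tau_\Gamma,\bar\tau]$,
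\[
\Pr\{-\log p(\tau)\le(1-\eta)IK(\tau)\}\le\frac{C}{IK(\tau)}.
\]
If censoring is also random, then $-\log p(\tau_I)/\{IK(\tau_I)\}\to1$ in probability along every sequence with $IK(\tau_I)\to\infty$, and no valid $p$-value has a larger limit.
\end{theorem}

The amount of information needed before the procedure becomes nearly efficient does not grow with $I$, although the number of places where the informative pairs might lie does.

\subsection{Optimal Onset Bounds for Piecewise Analytic Densities}

Take $q=0$. We call $P$ \textit{piecewise analytic} if $[0,\bar\tau]$ can be divided into finitely many intervals so that the following holds. Exits are not tied, and in each untied status with one or two exits, the coordinates of $O$ have a density. On each interval, or product of two intervals, this density agrees, on the possible histories, with a function that is positive and real analytic near their closure. We also allow the case without censoring, in which statuses with a censored unit are omitted.

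The division points are unknown, and the densities may jump there. The class includes independent units and shared gamma frailty models, with any positive piecewise analytic hazards in the two arms and for random censoring.

\begin{theorem}\label{thm:analytic}
Let $P$ be piecewise analytic. There is a finite set $\mathcal X\subset(1,\infty)$ such that the following hold for each $\Gamma\notin\mathcal X$ with $\tau_\Gamma<\bar\tau$.
\begin{enumerate}
\item[(a)] The onset is concentrated, and $K(\tau_\Gamma+h)\sim ch^\rho$ as $h\downarrow0$, for some $c>0$ and rational $\rho>0$.
\item[(b)] For fixed $\alpha$, $(U_\alpha-\tau_\Gamma)_+=O_P(I^{-1/\rho})$. Under random censoring, no valid bound achieves $o_P(I^{-1/\rho})$.
\item[(c)] Let censoring be random, let $\alpha_I\to0$ with $\log(1/\alpha_I)=o(I)$, and put $h_I=\{\log(1/\alpha_I)/(cI)\}^{1/\rho}$. Then $(U_{\alpha_I}-\tau_\Gamma)/h_I\to1$ in probability. Any bounds $U$ valid at levels $\alpha_I$ satisfy $\Pr\{U-\tau_\Gamma<(1-\eta)h_I\}\to0$ for every $\eta\in(0,1)$.
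\end{enumerate}
\end{theorem}

\section{Comparison with Other Procedures}

\subsection{A Delayed Proportional Hazards Effect}\label{sec:example}

Let the two units be independent and uncensored. The control hazard is $1$. The treated hazard is $1$ before a time $\zeta>0$ and $\theta\in(0,1)$ afterward. Call this law $P_\zeta$.

If $\Gamma<1/\theta$, a death just after $\zeta$ has odds close to $1/\theta$ of being a control death. Then $\tau_\Gamma=\zeta$, $\rho=1$, and
\[
c=e^{-\zeta}(1+\theta)\,\mathrm{kl}\Big(\frac1{1+\theta},\frac{\Gamma}{1+\Gamma}\Big),
\]
where $\mathrm{kl}$ is the divergence between Bernoulli distributions. The number of deaths between $\zeta$ and $U_\alpha$, when $U_\alpha>\zeta$, stays bounded in probability as $I$ grows.

Without censoring, pseudo-observations are survival indicators, and the test of \citet{lee2024} is McNemar's test. At $\tau=\zeta+h$, its two discordant probabilities are bounded away from zero and have ratio
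\[
(e^{\zeta+h}-1)/(e^{\zeta+\theta h}-1)=1+O(h).
\]
For $\Gamma=1$, its power therefore tends to $\alpha$ if $h=o(I^{-1/2})$. For $\Gamma>1$, its power tends to zero as long as this ratio is below $\Gamma$. With $\zeta=1$, $\theta=1/2$ and $\Gamma=1.5$, it has no asymptotic power before $\tau\approx1.62$, whereas $U_\alpha\le1+O_P(1/I)$.

If $\Gamma>1/\theta$, the hazard ratio alone can be explained by bias. However, a control death at $a>\zeta$, with the treated unit alive at $\tau$, has odds $\theta^{-1}e^{(1-\theta)(\tau-a)}$. For a long enough horizon, this gives $\tau_\Gamma=\zeta+\log(\Gamma\theta)/(1-\theta)$ and $\rho=3$. The informative deaths now lie just after $\zeta$, at a fixed distance from $\tau_\Gamma$. The proof of Theorem~\ref{thm:analytic} covers both cases, so the same procedure is first-order optimal in each.

\subsection{Two Limits to Adaptation}

Call an onset bound $U$ \textit{prospective} if the event $\{U\le\tau\}$ is determined by the histories at time $\tau$. An example is the first time at which any monitoring statistic crosses a prespecified boundary. Part (a) below adapts a standard argument from sequential detection \citep{lai1998}.

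\begin{theorem}\label{thm:necessary}
Let $\bar\tau=3$ and fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] In the example of Section~\ref{sec:example}, any valid prospective bounds $U$ satisfy
\[
\limsup_{I\to\infty}\int_0^1{\Pr}_\zeta\{U\le\zeta+(\log I)/I\}\,d\zeta\le\alpha .
\]
\item[(b)] Let $\Gamma=1$. For any family of valid $p$-values, there are a law without censoring that satisfies Definition~\ref{def:conc}(i), sample sizes $I_k$ and times $\tau_k$ such that $I_kK(\tau_k)\to\infty$ but $\liminf_k\Pr\{p(\tau_k)\le\alpha\}\le\alpha$.
\end{enumerate}
\end{theorem}

\section{Discussion}

Under random censoring and a concentrated onset, the questions of which score to use and when to use it have a common answer to first order. The score is \eqref{eq:best}, the onset can be certified when $IK(\tau)$ reaches $\log(1/\alpha)$, and neither requires advance knowledge of the distribution. Follow-up after $\tau$ shows where the evidence against $H_0(\tau)$ is to be found.

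The results have limits. The constant in Theorem~\ref{thm:main} depends on the law and may be large, and we have not studied the procedure in simulations. At a fixed level we obtain the optimal rate, but the optimal constant only as the level tends to zero. Tied or grouped times are covered by Theorem~\ref{thm:valid} but not by Theorem~\ref{thm:main}. Finally, the hypotheses $H_0(\tau)$ concern when an effect begins, and our results do not address when it ends.

\appendix
\section{Technical Proofs}

\subsection{Preliminary Facts}

Put $\ell_\pi(f)=\pi\log(1+f/\Gamma)+(1-\pi)\log(1-f)$. For a score $f$ at time $\tau$, $G(f)=\int\ell_{\pi_\tau}(f)\,d\mu$. The function $\ell_\pi$ is maximized over $[0,1]$ at $\{\pi-\Gamma(1-\pi)\}_+$, and substitution in \eqref{eq:e} gives $e_{f_\tau}=\pi_\tau/\bar\pi_\tau\le2$. This proves \eqref{eq:best}. Since $\ell_\pi''\le-(1+\Gamma)^{-2}$,
\begin{equation}\label{eq:concave}
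\|f-f_\tau\|^2\le B\{K(\tau)-G(f)\},\qquad B=2(1+\Gamma)^2 .
\end{equation}
A score at an earlier time is also a score at time $\tau$. Hence $K$ is nondecreasing, and \eqref{eq:concave} applies to earlier scores.

If exit times have no atoms in $[0,\bar\tau]$, then $K$ is continuous. Indeed, for $\tau<\tau'$, $\pi_\tau$ is the $L^2(\mu)$ projection of $\pi_{\tau'}$ onto functions of $O(\tau)$. Unless there is an exit in $(\tau,\tau']$, we have $O(\tau')=O(\tau)$. Thus $\|\pi_{\tau'}-\pi_\tau\|^2$ is at most the $\mu$-measure of such an exit. Finally, $\max_f\ell_\pi(f)$ is continuous in $\pi\in[0,1]$.

\subsection{Proof of Theorem \ref{thm:limit}}

We generate, independently for each pair, a population that satisfies \eqref{eq:model} and $H_0(\tau)$. Draw a history $o$ at time $\tau$ from $\mu/2$, and call its treated and control members units $1$ and $2$. Let $\Pr(V=1\mid\mathcal F)=\bar\pi_\tau(o)$.

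A unit that has died in $o$ receives its death time as both potential survival times, and an infinite censoring time. A unit censored in $o$ keeps its censoring time and receives infinite survival times. A unit still at risk receives an independent censoring time from the common distribution given $\bm x$ and $C>\tau$. For units at risk, draw the survival times realized when $V=1$ from their conditional law in the sampling model given $O(\tau)=o$. Draw those realized when $V=-1$ from their conditional law given $O(\tau)=\sigma o$. The two draws concern different potential outcomes. Where a conditional law is undefined, use any times beyond $\tau$.

Let $Q$ be the resulting law of $O$. Its history at time $\tau$ has $\mu$-density $\bar\pi_\tau$, and $V$ is uniform and independent of $O$. Because censoring is random, $P$ and $Q$ have the same conditional law given $O(\tau)$. Hence $dP/dQ=R$, where $R=\pi_\tau/\bar\pi_\tau\in[0,2]$, and the Kullback--Leibler divergence of $P$ from $Q$ is $K(\tau)$. Validity gives $Q^I(p\le\alpha)\le\alpha$, so Pinsker's inequality proves the first claim.

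On $[0,2]$ we have $y\log^2y\le3(y\log y-y+1)$, since the difference vanishes at $1$ and has derivative $(\log y)(1-\log y)$. Integration under $Q$ gives $E_P\log^2R\le3K(\tau)$. Write $\mathcal I=IK(\tau)$. By Chebyshev's inequality, $\sum_i\log R(O_i)$ exceeds $(1+\eta/2)\mathcal I$ with probability at most $12/(\eta^2\mathcal I)$. By a change of measure, the event that it does not, while $p\le e^{-(1+\eta)\mathcal I}$, has probability at most $e^{-\eta\mathcal I/2}\le2/(\eta\mathcal I)$. Adding the bounds completes the proof. $\square$

\subsection{Proof of Theorem \ref{thm:valid}}

Let $f$ be a score at a time $t<\tau_0$. Each unit has either equal potential survival times or two that exceed $t$. Given $\mathcal F$, $O_i(t)$ therefore equals some $o$ if $V_i=1$ and $\sigma o$ if $V_i=-1$. With $\lambda=\Pr(V_i=1\mid\mathcal F)$, the inequality $e_f\le1+f/\Gamma-f\circ\sigma$ and \eqref{eq:model} give
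\[
E\{e_f(O_i)\mid\mathcal F\}\le1+f(o)\{\lambda/\Gamma-(1-\lambda)\}+f(\sigma o)\{(1-\lambda)/\Gamma-\lambda\}\le1 .
\]
Given $\mathcal F$, a selected candidate is a function of $V_1,\dots,V_n$, even though it uses the later follow-up of those pairs. The remaining $V_i$ are independent of these. Thus $E(\mathcal E1\{t<\tau_0\}\mid\mathcal F)\le1$ for every candidate. The weights are nonrandom and sum to at most one. By Markov's inequality, $p\{\min(\tau_0,\bar\tau)\}\le\alpha$ with probability at most $\alpha$. Since $p$ is nonincreasing, all three validity claims follow.

For rational $t$, the supremum of $G$ over fixed candidates at time $t$ is $K(t)$. To see this, truncate $f_t$ at $1-\delta$, approximate it in $\mu$-measure by step functions bounded by $1-\delta$, and let $\delta\to0$. If $\tau>\tau_\Gamma$, some fixed candidate with $t<\tau$ therefore has $G>0$. Its evidence tends to infinity by the law of large numbers. $\square$

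\subsection{Proof of Theorem \ref{thm:main}}

\textit{Step 1: choice of a tuning value.} Take $\mathcal R$, $M$ and $a_0$ from Definition~\ref{def:conc}. Choose a rational $\epsilon<\eta/10$ with $(2\sqrt B+1)\sqrt\epsilon\le\sqrt{a_0}/4$, and then $m$ from (iii). Since $K$ is continuous, for small $\kappa_0$ there are times $t_0>t_1>\cdots>\tau_\Gamma$ with
\[
K(t_j)=(1+3\epsilon)\kappa_j .
\]
Take a rational $\kappa_0$ so small that (ii) and (iii) hold on $(\tau_\Gamma,t_0]$ and $4Mm(t_0-\tau_\Gamma)\le\epsilon$. Let $\varphi_j$ be the histogram given by (iii) at $t_j$. The candidate $(t_j,\varphi_j)$ satisfies
\begin{equation}\label{eq:oracle}
G\ge(1+\epsilon)\kappa_j,\qquad|\varphi_j|^2\le2m\kappa_j .
\end{equation}
Use the grids of $\varphi_0$ as initial grids. We choose $L$ in the next step.

Call a candidate $(t,\varphi)$ with an $m$-histogram on $\mathcal R$ $j$-\textit{good} if
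\[
t\le t_j,\qquad G\ge(1-\epsilon)\kappa_j,\qquad|\varphi|^2\le2m\kappa_j .
\]
By \eqref{eq:oracle}, both $(t_j,\varphi_j)$ and $(t_{j+1},\varphi_{j+1})$ are $j$-good.

\textit{Step 2: there is an $L$, independent of $j$, such that any two $j$-good candidates have $L$-adjacent grids in every region.} Let $(t,\varphi)$ be $j$-good, with score $f$. By \eqref{eq:concave}, $\|f-f_{t_j}\|^2\le4B\epsilon\kappa_j$. Also $t\ge\tau_\Gamma$, because $K(t)\ge G(f)>0$.

Let $\tilde f$ be $f$ set to zero on pairs with an exit in $(t,t_j]$. Then $0\le\tilde f\le\varphi(O(t_j))$. A pair with $f\ne\tilde f$ has one exit by time $t$ and its second in $(t,t_j]$. By (i),
\[
\|f-\tilde f\|^2\le2M(t_j-t)|\varphi|^2\le\epsilon\kappa_j .
\]
Hence $\|\tilde f-f_{t_j}\|\le\sqrt{a_0\kappa_j}/4$.

Let $(t',\varphi')$ be another $j$-good candidate, and define $\tilde f'$ likewise. Fix $r\in\mathcal R$. By (ii), $F=f_{t_j}1\{O(t_j)\in r\}$ has $\|F\|^2\ge a_0\kappa_j$. The restrictions of $\tilde f$ and $\tilde f'$ to $\{O(t_j)\in r\}$ are each within $\|F\|/4$ of $F$, so their inner product is at least $(7/16)\|F\|^2$. Using (i) again, and summing over the cells $c$ and $c'$ of the two grids for $r$,
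\[
\frac7{16}a_0\kappa_j\le2M\sum_{c,c'}\varphi_c\varphi'_{c'}\vol(c\cap c')
\le4Mm\kappa_j\sum_{c,c'}\frac{\vol(c\cap c')}{\sqrt{\vol(c)\vol(c')}} .
\]
There are at most $m^{2q+4}$ terms. One ratio is therefore at least $\delta=7a_0/(64Mm^{2q+5})$, and the grids intersect. That ratio is at most the product, over coordinates, of the square root of the shorter side divided by the longer. The sides thus differ by factors of at most $\delta^{-2}$. Take $L=\lceil\delta^{-2}\rceil$.

\textit{Step 3: estimation near the true path.} From now on, $C$ denotes constants independent of $I$, $j$ and $\tau$. Let $\mathcal C_j$ be the set of cells of all grids reached from those of $\varphi_j$ in at most two adjacency steps. This set is nonrandom and has at most $C$ members.

Let $\hat P$ be the empirical law of the planning sample. For an increasing family of events $A_t$, symmetrization and Doob's inequality give
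\[
E\sup_t|(\hat P-P)(A_t)|^2\le16P\Big(\bigcup_tA_t\Big)\Big/n .
\]
A pair occupies a given status during one time interval, with constant coordinates. So $\{O(t)\in c\}$ is the difference of two increasing families: having entered $c$ by time $t$, and having left it by time $t$. Their probabilities are at most $M\vol(c)$. The same holds for $\sigma O(t)$. Consequently
\[
Z_c=\sup_t|(\hat P-P)\{O(t)\in c\}|+\sup_t|(\hat P-P)\{\sigma O(t)\in c\}|
\]
satisfies $EZ_c^2\le C\vol(c)/n$.

Both $\log(1+y/\Gamma)$ and $-\log(1-y)$ are at most $my$ for $0\le y\le1-1/m$. For every candidate with cells in $\mathcal C_j$ and $|\varphi|^2\le2m\kappa_j$, at every time,
\[
|\hat G-G|\le m\sum_c\varphi_cZ_c\le m(2m\kappa_j)^{1/2}\Big\{\sum_{c\in\mathcal C_j}Z_c^2/\vol(c)\Big\}^{1/2}.
\]
Let $\mathcal A_j$ be the event that the right side is at most $\epsilon\kappa_j$. Markov's inequality gives $\Pr(\mathcal A_j^c)\le C/(n\kappa_j)$. Since the $\kappa_j$ are geometric,
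\begin{equation}\label{eq:union}
\Pr\Big(\bigcup_{l=1}^j\mathcal A_l^c\Big)\le\frac{C}{I\kappa_j}.
\end{equation}

\textit{Step 4: for $j\le J$, on $\mathcal A_1\cap\dots\cap\mathcal A_j$ the procedure selects a $j$-good candidate at step $j$.} We use induction, with $(t_0,\varphi_0)$ as step $0$. Suppose the selection at step $j-1$ is $(j-1)$-good. So is $(t_j,\varphi_j)$, and by Step 2 their grids are $L$-adjacent. Thus $(t_j,\varphi_j)$ is eligible at step $j$, and every eligible candidate has its cells in $\mathcal C_j$. On $\mathcal A_j$, \eqref{eq:oracle} gives $\hat G\ge\kappa_j$ for $(t_j,\varphi_j)$. A candidate is therefore selected, and its time is at most $t_j$. It has $\hat G\ge\kappa_j$, hence $G\ge(1-\epsilon)\kappa_j$. It is $j$-good.

\textit{Step 5: times near $\tau_\Gamma$.} Suppose $0<K(\tau)\le K(t_0)$, and put $\mathcal I=IK(\tau)$. By enlarging $C$, we may assume that $\mathcal I$ exceeds any given constant. Since $K\le\log2$, $I$ is then large and $n\le2\epsilon I$.

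Let $j\ge1$ be the first index with $K(t_j)<K(\tau)$. Then
\[
t_j<\tau,\qquad(1-4\epsilon)\mathcal I\le I\kappa_j\le\mathcal I,\qquad0\le J-j\le\epsilon^{-1}\log\mathcal I .
\]
By \eqref{eq:union} and Step 4, the selection at step $j$ is $j$-good except with probability $C/\mathcal I$. In that case it enters $p(\tau)$. Given the planning sample, its log evidence has mean at least $(I-n)(1-\epsilon)\kappa_j\ge(1-7\epsilon)\mathcal I$. Its variance is at most $2m^2I\|f\|^2\le4Mm^2I|\varphi|^2\le C\mathcal I$. By Chebyshev's inequality, $\log\mathcal E\ge(1-8\epsilon)\mathcal I$ except with probability $C/\mathcal I$.

The weight of this candidate is at least a constant times $(\log\mathcal I)^{-2}$, which exceeds $e^{-\epsilon\mathcal I}$ for large $\mathcal I$. Hence $-\log p(\tau)\ge(1-9\epsilon)\mathcal I$ except with probability $C/\mathcal I$.

\textit{Step 6: other times.} By uniform continuity of $K$, there is a finite set of rational times such that each $\tau$ with $K(\tau)>K(t_0)$ has a member $t<\tau$ with $K(t)\ge(1-\epsilon)K(\tau)$. At each of them choose a fixed candidate with $G\ge(1-\epsilon)K(t)$. Chebyshev's inequality for these finitely many candidates gives the stated bound. The last sentence of the theorem follows from Theorem~\ref{thm:limit}. $\square$

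\subsection{Proof of Theorem \ref{thm:analytic}}

Let $a$ be the first exit time. Let $b$ be the second exit time in a status with two exits, and the current time in a status with one exit. The division points cut $\{0\le a\le b\le\bar\tau\}$ into closed polygons, each a rectangle or a triangle.

On each polygon, the density of each status is positive and analytic in $(a,b)$. For one exit, this holds because the density equals its value at $\bar\tau$ plus the integrals of two-exit densities from $b$ to $\bar\tau$. Let $\varrho$ be the ratio of the density of a status to that of its exchanged status. Then
\[
f_\tau=g_+,\qquad g=(\varrho-\Gamma)/(1+\varrho),
\]
evaluated on $\{b\le\tau\}$ for two exits and on $\{b=\tau\}$ for one exit.

Let $\mathcal X$ consist of the numbers greater than one that are critical values of some $\varrho$ on a polygon, critical values of its restriction to an edge, or values at a vertex. A real analytic function has finitely many critical values on a compact subset of its domain \citep{soucek1972}, so $\mathcal X$ is finite.

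\textit{Local form of the score.} Put $\tau=\tau_\Gamma+h$. We show that, up to a remainder of smaller order in norm, $f_\tau$ consists of finitely many \textit{pieces} of the following form. For some $a^*$, an integer $\beta\ge0$ and a rational $\gamma\in[0,1]$, use the coordinates
\[
v=(a-a^*)/h^\gamma,\qquad y=(b-\tau_\Gamma)/h .
\]
Here $y\in[0,1]$ for two exits and $y=1$ for one exit. In these coordinates the support of the piece stays bounded, the polygon converges, and $h^{-\beta}g$ converges uniformly on bounded sets to a continuous function whose positive part on the limiting domain is nonzero.

Only polygons that meet $\{b=\tau\}$ for all small $h>0$ matter. Let $D$ be the section of such a polygon at $b=\tau_\Gamma$, which is a segment or a vertex, and let $\psi(a)=g(a,\tau_\Gamma)$. For $\Gamma>1$ outside $\mathcal X$ there are three cases.

\begin{enumerate}
\item \textit{$\psi$ is positive somewhere on $D$.} Take $\beta=0$, with $\gamma=0$ if $D$ is a segment and $\gamma=1$ if it is a vertex.
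\item \textit{$\psi$ vanishes on a segment $D$.} Then $\partial_bg\ne0$ on $D$. If this derivative is positive, take $\beta=1$ and $\gamma=0$. Otherwise the polygon contributes nothing.
\item \textit{$\psi\le0$ on $D$, with finitely many zeros.} For small $h$ the score vanishes away from the zeros. Let $a^*$ be a zero of order $k$; it is not a vertex.

If $k\ge2$, then $c_1=\partial_bg\ne0$ there. With $\beta=1$ and $\gamma=1/k$, the limit is $c_1y-c_2|v|^k$, where $c_2>0$ and $v$ ranges over a line or half-line. This gives a piece if $c_1>0$ and nothing otherwise.

If $k=1$, then $a^*$ is an endpoint of $D$, on a vertical or diagonal edge along which $g$ has nonzero derivative. With $\beta=\gamma=1$, the limit is a linear function on a wedge, negative along the horizontal side. This gives a piece if $g$ increases with $b$ along the edge, and nothing otherwise.
\end{enumerate}
The exclusion of $\mathcal X$ was used only at zeros of $\psi$. In Section~\ref{sec:example} there are no zeros if $1<\Gamma<1/\theta$. If $\Gamma>1/\theta$, there is one, at $a^*=\zeta$, with $k=1$ and $g$ increasing at a positive rate along the edge.

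For $\Gamma=1$, exchanging labels changes the sign of $g$. So $g=0$ where $b<\tau_\Gamma$, and by analyticity $\tau_\Gamma$ is $0$ or a division point. Unless $g$ vanishes identically on a polygon, take its leading term. On a rectangle this is $(b-\tau_\Gamma)^\beta$ times a nonzero analytic function of $a$, and $\gamma=0$. On the triangle it is a nonzero homogeneous polynomial of degree $\beta$ centered at the vertex, and $\gamma=1$. If the leading term has no positive part, the exchanged status gives a piece, and the present status contributes a norm of smaller order.

\textit{Proof of (a).} The integrand $\max_f\ell_\pi(f)$ of $K$ is a continuous function of $g_+$. It is positive when $g>0$ and asymptotic to $g^2/(2\Gamma)$ as $g\downarrow0$. Each piece therefore contributes to $K(\tau)$, and to $\|f_\tau\|^2$, an amount asymptotic to a positive multiple of $h^{2\beta+\gamma}$ for one exit, or of $h^{2\beta+\gamma+1}$ for two. Let $\rho$ be the least exponent, and call the pieces attaining it \textit{dominant}. Then $K(\tau)\sim ch^\rho$, and $\rho>0$ by continuity of $K$.

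Within a status the exponent determines $\beta$ and $\gamma$, so all dominant pieces there have the same scaling. If $\gamma=0$, use the whole status as a region. If $\gamma>0$, use disjoint small rational boxes around the distinct centers of its dominant pieces. Conditions (i) and (ii) follow.

For (iii), fix $\delta>0$. Use dyadic sides within a factor of two of $\delta h^\gamma$ in $a$ and, for two exits, of $\delta h$ in $b$. A grid whose size depends on $\delta$ but not on $h$ covers the dominant pieces of each region. Give a cell the infimum of $f_\tau$ over it as its height if it lies in its region, lies in one polygon, and consists of histories possible at time $\tau$. Give other cells height zero.

The resulting score has $0\le f\le f_\tau$. By the uniform convergence above, $\limsup_{h\to0}h^{-\rho}\|f-f_\tau\|^2$ tends to zero with $\delta$. Positivity of the densities keeps $f_\tau$ bounded away from $1$, and $\ell'_{\pi_\tau}(f_\tau)=0$ wherever $f_\tau>0$. Taylor's theorem thus gives $K(\tau)-G(f)\le C\|f-f_\tau\|^2$, with $C$ independent of $\delta$. Positivity and \eqref{eq:concave} also give $|\varphi|^2\le C\|f_\tau\|^2\le CBK(\tau)$. Taking $\delta$ small and then $m$ large proves (iii).

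\textit{Proof of (b) and (c).} For the upper bound in (b), apply Theorem~\ref{thm:main} at $\tau_\Gamma+AI^{-1/\rho}$ and let $A\to\infty$. For the lower bound, apply the first inequality of Theorem~\ref{thm:limit} at the same time with $A$ small. For (c), note that
\[
IK\{\tau_\Gamma+(1\pm\eta)h_I\}\sim(1\pm\eta)^\rho\log(1/\alpha_I)\to\infty .
\]
Apply Theorem~\ref{thm:main} with the plus sign. With the minus sign, apply the second inequality of Theorem~\ref{thm:limit} to the $p$-value defined by the onset bound. $\square$

\subsection{Proof of Theorem \ref{thm:necessary}}

(a) Put $h=(\log I)/I$ and $A_\zeta=\{\zeta\le U\le\zeta+h\}$. Let $P_\infty$ be the law with no effect. The event $A_\zeta$ depends only on histories at time $\zeta+h$. On those histories, the likelihood ratio of $P_\zeta^I$ to $P_\infty^I$ has second moment at most $\exp\{Ih(1-\theta)^2\}$. This is the exact value for $I$ Poisson processes with rates $\theta$ and $1$ observed for time $h$, and observing less cannot increase it. By the Cauchy--Schwarz inequality,
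\[
\int_0^1{\Pr}_\zeta(A_\zeta)^2\,d\zeta\le I^{(1-\theta)^2}\int_0^1{\Pr}_\infty(A_\zeta)\,d\zeta\le I^{(1-\theta)^2}h\to0 .
\]
Theorem~\ref{thm:limit} gives $\Pr_\zeta(U<\zeta)\le\alpha$, which proves (a).

(b) Start with independent standard exponential survival times. For $k\ge1$, put $\tau_k=1+2^{1-k}$ and
\[
R_k=[a_k,a_k+2^{-k^2}]\times(\tau_{k+1},\tau_k],\qquad a_k\in[0,1/2].
\]
Split $(\tau_{k+1},\tau_k]$ into two intervals of equal exponential probability. Where $(S_\rC,S_\rT)\in R_k$, multiply the density by $3/2$ if $S_\rT$ is in the first interval and by $1/2$ if it is in the second. The result is a bounded probability density. Perturbation $k$ does not change the law of the history at time $\tau_{k+1}$, and $K(\tau_k)$ is at least a positive constant times $\vol(R_k)=2^{-k^2-k}$. With $I_k=k2^{k^2+k}$, we have $I_kK(\tau_k)\to\infty$.

Draw the $a_k$ independently and uniformly. The law having only perturbations $l<k$ has $K(\tau_k)=0$, so by Theorem~\ref{thm:limit} its rejection probability at $\tau_k$ is at most $\alpha$. Now add perturbation $k$ and average the law of the $I_k$ pairs over $a_k$. Two independent placements of $R_k$ overlap with probability at most $4\cdot2^{-k^2}$. The chi-squared divergence from the preceding law is therefore at most
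\[
4\cdot2^{-k^2}\{1+\vol(R_k)\}^{I_k}\le4\cdot2^{-k^2}e^k\to0 .
\]
Adding all perturbations $l>k$ changes the law of the sample by at most $I_k\sum_{l>k}\vol(R_l)\to0$ in total variation. The rejection probability averaged over $(a_l)$ is thus at most $\alpha+o(1)$. By Fatou's lemma, some sequence $(a_l)$ has lower limit at most $\alpha$. $\square$

\end{document}
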